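\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Wc}{W_{\mathrm c}}
\newcommand{\Wnc}{W_{\mathrm{nc}}}
\newcommand{\pnc}{p_{\mathrm{nc}}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\ri}{\operatorname{ri}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Information Cost of Non-commitment in\\ Equal Risk Pricing of American Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
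\maketitle

\begin{abstract}
The equal risk price of an American option depends on whether the buyer commits to an exercise policy. We compare the writer's minimal risk without commitment to her minimal risk under the commitment that is worst for her. Payoffs are nonnegative, and the market has $K\ge2$ periods, one risky asset and bounded market risk. On a finite scenario tree, a convex risk measure that ignores no outcome makes the two risks equal for all assets and payoffs if and only if it is one-step decomposable. We then determine the supremum of their ratio over finite trees. For static conditional value-at-risk (CVaR) at any level $\beta\in(0,1)$, it is exactly $K$. It is exactly $K-(K-1)(1-\beta)^{1/(K-1)}$ if the discounted asset price must be a martingale under the physical measure. For every spectral risk measure, we find the limits of both suprema as $K$ grows. The lower bounds use American puts with a positive interest rate. When both parties use the same CVaR, the equal risk price without commitment can be arbitrarily close to $K+1/2$ times the highest committed price, and no larger. In contrast, for finite mixtures of CVaRs the two risks coincide when information is generated by independent, continuously distributed returns.
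\end{abstract}

\section{Introduction}

In an incomplete market, neither the writer nor the buyer of a derivative can usually remove all risk by trading. Equal risk pricing (ERP), due to \cite{GZ}, selects the price at which the two parties retain the same risk after hedging optimally. Marzban, Delage and Li \cite{MDL} developed this method for convex risk measures. For American options they obtained two prices, according to whether or not the buyer announces a binding exercise policy, and called the difference the cost of non-commitment. In their experiments it lies between $0\%$ and $10\%$ of the price.

The Bellman equations of \cite{MDL} assume that the risk measure is one-step decomposable, that is, time consistent. They have a strong consequence: a writer who does not know the exercise policy does exactly as well as one who is told that the policy worst for her will be used. Static CVaR, which is also used in ERP \cite{CG}, is not decomposable (see \cite{MDL2} for the effect on European hedges). In this paper, we ask whether the consequence extends beyond decomposable measures, and by how much it can fail.

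A two-period example shows the difficulty. An asset moves by $\pm1$ with equal probabilities and then stays constant. After an up move, the option is worthless. After a down move, the buyer can take $6$ at once, or wait one period and receive $12$ with probability $1/4$. The writer uses CVaR at level $1/2$. Against early exercise, she shorts three shares and her risk is $3$. Against waiting, she does not trade and her risk is again $3$. If she does not know the policy, the best risk that she can guarantee is $4$ (Appendix \ref{app:example}). We write $\Wc$ for the largest committed risk and $\Wnc$ for the risk without commitment, so that $\Wnc/\Wc=4/3$ here.

Gaps of this kind are known to exist. The closest work is that of K\"uhn \cite{Kuhn} on utility indifference premiums for claims with a choice of payoffs. He showed that there is no gap in complete markets or under exponential utility, and that there can be one for other utility functions. His formulation of the writer's problem was extended to time consistent risk measures in continuous time in \cite{KMNS}. A related gap appears in robust superhedging with static option positions \cite{BHZ}, and is explained by mixing models in \cite{HN,ADOT}. Time consistency is also tied to a different minimax identity, between stopping times and probability measures \cite{BHKN}. We know of no earlier characterization of the convex risk measures that have no gap, and of no sharp bound on its size under CVaR or other spectral measures.

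For nonnegative payoffs and bounded market risk, we obtain the following results.
\begin{itemize}
\item Decomposability is necessary. On a finite tree, a convex risk measure that ignores no outcome satisfies $\Wnc=\Wc$ for all assets and payoffs if and only if it is one-step decomposable (Theorem \ref{thm:char}).
\item For CVaR at level $\beta\in(0,1)$, the supremum of $\Wnc/\Wc$ over finite $K$-period markets is $K$. Over markets without drift it is $K-(K-1)(1-\beta)^{1/(K-1)}$, which tends to $1+\ln\frac1{1-\beta}$. For every spectral measure, the limits of these suprema are explicit functions of the two extreme values of the spectrum (Theorem \ref{thm:spectral}).
\item If both parties use the same CVaR, the supremum over finite markets of the ratio between the ERP without commitment and the highest committed price is $K+1/2$ (Corollary \ref{cor:cvar}). The examples are American puts on trees with at most three branches per node.
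\item For finite mixtures of CVaRs, the gap is controlled by the largest branching probability. It vanishes when the filtration is generated by independent, continuously distributed returns, as in a lognormal market (Proposition \ref{prop:fine}).
\end{itemize}

Section \ref{sec:frame} sets up the hedging problems. Section \ref{sec:char} presents the characterization, Section \ref{sec:spectral} presents the bounds, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{The Equal Risk Pricing Framework for American Options}\label{sec:frame}

This section recalls the model of \cite[Section 3.2]{MDL} and isolates the part of the cost of non-commitment that we study.

\subsection{The Hedging Problems}

Trading and exercise take place at dates $0,\dots,K$, where $K\ge2$. Except in Proposition \ref{prop:fine}(b), the outcome space $\Omega$ is finite and $\Prob$ charges every outcome. The filtration starts from a trivial $\F_0$ and ends with $\F_K=2^\Omega$. The atoms of $\F_k$ are the \emph{nodes} of date $k$.

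All amounts are discounted. An \emph{asset} is a positive adapted process $S$ that has an equivalent martingale measure, and $\Delta S_k:=S_k-S_{k-1}$. It is \emph{driftless} if it is a $\Prob$-martingale. A \emph{payoff} is a nonnegative adapted process $F$. An exercise policy is a stopping time $\tau$ with values in $\{0,\dots,K\}$.

A hedge $H$ consists of $\F_k$-measurable positions $\xi_k$, used before exercise, and $\hat\xi^i_k$ for $i\le k$, used after exercise at date $i$. Its gain is
\[
X^H(\tau):=\sum_{k=0}^{K-1}\Big(\xi_k\1\{\tau>k\}+\sum_{i=0}^k\hat\xi_k^i\1\{\tau=i\}\Big)\Delta S_{k+1}.
\]
Both parties evaluate losses with a convex risk measure $\rho$. This is a monotone convex function with $\rho(0)=0$ and $\rho(Z+c)=\rho(Z)+c$ for constants $c$. It is coherent if it is also positively homogeneous. The following condition from \cite{MDL} is in force throughout.

\begin{assumption}[Bounded market risk]\label{ass:bmr}
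$\inf_\xi\rho\big(-\sum_k\xi_k\Delta S_{k+1}\big)>-\infty$.
\end{assumption}

When the buyer commits to $\tau$, the valuations of the writer and the buyer are
\[
W(\tau):=\inf_H\rho\big(F_\tau-X^H(\tau)\big),\qquad B(\tau):=-\inf_H\rho\big(-F_\tau-X^H(\tau)\big).
\]
We also set
\[
\Wc:=\sup_\tau W(\tau),\qquad \Wnc:=\inf_H\sup_\tau\rho\big(F_\tau-X^H(\tau)\big),\qquad B^*:=\sup_\tau B(\tau).
\]
Clearly $\Wc\le\Wnc$. By translation invariance, the equal risk prices under commitment to $\tau$ and without commitment are
\[
p(\tau)=\tfrac12\big(W(\tau)+B(\tau)\big),\qquad \pnc=\tfrac12(\Wnc+B^*).
\]
The ERP with commitment of \cite{MDL} is $p(\tau_0)$, where $\tau_0$ maximizes $B$.

\subsection{Two Sources of the Cost of Non-commitment}

The cost of non-commitment is a sum of two nonnegative terms:
\begin{equation}\label{eq:split}
\pnc-p(\tau_0)=\tfrac12\big(\Wc-W(\tau_0)\big)+\tfrac12\big(\Wnc-\Wc\big).
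\end{equation}
The first arises because the buyer's preferred policy need not be the worst one for the writer. We call the second the \emph{information cost}. It is saved by any commitment whatsoever, since $\pnc-p(\tau)\ge(\Wnc-\Wc)/2$ for every $\tau$.

\begin{remark}
Our examples with puts need a positive interest rate. Suppose that $F_k=f(S_k)$ with $f$ convex, and let $f'$ be a subgradient. Then $f(S_\tau)+f'(S_\tau)(S_K-S_\tau)\le f(S_K)$, and the second term is a trading gain. Monotonicity gives $\Wnc=W(K)$ and $B^*=B(K)$, so both terms of \eqref{eq:split} vanish for $\tau_0\equiv K$. In the zero-rate model of \cite{MDL}, the cost reported for puts must therefore come from the choice among optimal policies or from numerical approximation.
\end{remark}

\section{Necessity of One-step Decomposability}\label{sec:char}

We first identify the risk measures for which the information cost is always zero.

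\begin{definition}
The measure $\rho$ is \emph{one-step decomposable} if $\rho=\rho_0\circ\dots\circ\rho_{K-1}$. Here each $\rho_k$ maps $\F_{k+1}$-measurable variables to $\F_k$-measurable ones, is monotone and convex, and satisfies $\rho_k(Y+Z)=Y+\rho_k(Z)$ for $\F_k$-measurable $Y$.
\end{definition}

We say that $\rho$ \emph{ignores} an outcome $\omega$ if $\rho(Z)$ never depends on $Z(\omega)$.

\begin{theorem}\label{thm:char}
Fix a finite filtered space and a convex risk measure $\rho$ that ignores no outcome. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\rho$ is one-step decomposable.
\item[(ii)] $\Wnc=\Wc$ for every payoff and every asset that satisfies Assumption \ref{ass:bmr}.
\end{enumerate}
\end{theorem}

That (i) implies (ii) is implicit in the Bellman equations of \cite{MDL}. The new part is the converse, which needs neither coherence nor law invariance. Its proof uses only options that offer, at a single node, a choice between cash and a random amount. If none of these has an information cost, the cash equivalent of the random amount cannot depend on what the writer owes on other branches. These cash equivalents are then the mappings $\rho_k$.

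\section{Sharp Bounds with Spectral Risk Measures}\label{sec:spectral}

We now measure how large the information cost can be without decomposability.

\subsection{A Dual Formulation}

Let $\rho$ be coherent. Then $\rho(Z)=\max_{D\in\D}\E[DZ]$ for a unique compact convex set $\D$ of probability densities. Its martingale densities form the set
\[
\D_S:=\{D\in\D:\ \E[D\Delta S_{k+1}\mid\F_k]=0\text{ for all }k<K\}.
\]

\begin{definition}
A \emph{mixture} is a finite family of weights $w_i\ge0$ with sum one, policies $\tau_i\ge1$ and densities $D_i\in\D$. For $t=1,\dots,K$, let
\[
a_t:=\sum_iw_i\1\{\tau_i=t\},\qquad q_t:=\sum_iw_iD_i\1\{\tau_i=t\}.
\]
The \emph{value} of the mixture is $\E\sum_tq_tF_t$. The mixture is \emph{balanced} if, for all $k<K$,
\begin{equation}\label{eq:bal}
\E\Big[\sum_{t>k}q_t\,\Delta S_{k+1}\Bigm|\F_k\Big]=0
\qquad\text{and}\qquad
\E[q_t\Delta S_{k+1}\mid\F_k]=0\quad(1\le t\le k).
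\end{equation}
\end{definition}

The next lemma adapts the duality with randomized exercise of \cite{CJ,HN,ADOT} to our setting.

\begin{lemma}\label{lem:dual}
For coherent $\rho$, Assumption \ref{ass:bmr} holds if and only if $\D_S\neq\emptyset$. In that case,
\[
W(\tau)=\max_{D\in\D_S}\E[DF_\tau],\qquad B(\tau)=\min_{D\in\D_S}\E[DF_\tau],
\]
and $\Wnc$ is the larger of $F_0$ and the maximal value of a balanced mixture.
\end{lemma}

The densities in a balanced mixture need not belong to $\D_S$, because their drifts before exercise only have to cancel on average. This is the source of the gap.

\subsection{The Largest Possible Ratio}

A \emph{spectral} risk measure \cite{Acerbi} has the form $\rho(Z)=\int_0^1\phi(u)Z^\downarrow(u)\,du$. Here $Z^\downarrow$ is the nonincreasing rearrangement of $Z$, and $\phi\ge0$ is a nonincreasing function with integral one. Let
\[
M:=\phi(0+)\in[1,\infty],\qquad m:=\phi(1-).
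\]
The expectation is decomposable and has no gap. For all other spectral measures, $m<1<M$.

Let $R_K$ be the supremum of $\Wnc/\Wc$ over all finite $K$-period spaces, all assets satisfying Assumption \ref{ass:bmr}, and all payoffs with $\Wc>0$. Let $R_K^0$ be the same supremum over driftless assets.

\begin{theorem}\label{thm:spectral}
Let $\rho$ be a spectral risk measure other than the expectation.
\begin{enumerate}
\item[(a)] If $M=\infty$, then $R_K=R_K^0=K$.
\item[(b)] If $M<\infty$ and $m=0$, then $R_K=K$ and $R_K^0=K-(K-1)M^{-1/(K-1)}$.
\item[(c)] If $M<\infty$, then, with $M/0=\infty$,
\[
\sup_KR_K=\lim_{K\to\infty}R_K=\frac Mm,\qquad
\sup_KR_K^0=\lim_{K\to\infty}R_K^0=\frac{M}{M-m}\,(1-m+\ln M).
\]
\end{enumerate}
All of these formulas remain true if one allows only American puts, with any fixed positive interest rate, on trees with at most three branches per node.
\end{theorem}

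Thus, in driftless markets, the ratio is bounded uniformly in the number of exercise dates exactly when the spectrum is bounded.

The upper bounds dominate a balanced mixture by committed contracts, valued under at most two martingale densities. In the examples for the lower bounds, the put is in the money along a single path of successive rare declines. Each decline is paired with a rare rise. The bound on the density at the rise limits the weight that any one martingale density can give to the decline. A mixture uses the rises of all policies that have not yet exercised to offset the decline of the one that exercises now, and it can do so again at every date.

\subsection{Conditional Value-at-Risk Example}

The measure $\CVaR_\beta$ has $\phi=\1_{[0,1-\beta]}/(1-\beta)$. For $\beta\in(0,1)$, this gives $m=0$ and $M=1/(1-\beta)$.

\begin{corollary}\label{cor:cvar}
Let $\rho=\CVaR_\beta$ with $\beta\in(0,1)$. Then
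\[
R_K=K,\qquad R_K^0=K-(K-1)(1-\beta)^{1/(K-1)}.
\]
Over finite $K$-period markets with $\Wc>0$, the supremum of $\pnc/\max_\tau p(\tau)$ equals $K+1/2$. Over driftless ones, it lies between $(R_K^0+1)/2$ and $R_K^0+1/2$. Both lower bounds are approached by American puts.
\end{corollary}

For instance, $K=16$ and $\beta=0.95$ give $R^0_K\approx3.72$. Even without drift, the ERP without commitment can then exceed $2.35$ times the price under every commitment.

\begin{remark}
One might replace CVaR by a decomposable measure in order to use the Bellman equations of \cite{MDL}. Suppose that the replacement has valuations with $\widetilde W(\tau)\le bW(\tau)$ for all $\tau$ and $\widetilde W_{\mathrm{nc}}\ge a\Wnc$, where $a,b>0$. Since it has no gap, $b/a\ge\Wnc/\Wc$. No replacement can therefore guarantee a distortion $b/a$ below $K$, even if it is chosen for the market and option at hand.
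\end{remark}

\subsection{The Case of Finely Branching Markets}

The extremal trees are coarse. The next result shows that this is necessary for CVaR and for mean-CVaR measures.

\begin{proposition}\label{prop:fine}
Let $\rho=\sum_{l=1}^N\pi_l\CVaR_{\beta_l}$, where the $\pi_l>0$ sum to one and $\beta_l\in[0,1)$. Let $M=\sum_l\pi_l/(1-\beta_l)$, and let Assumption \ref{ass:bmr} hold.
\begin{enumerate}
\item[(a)] On a finite tree whose one-step conditional probabilities are all at most $\eta$,
\[
\Wnc-\Wc\le(N+1)(K-1)M\eta\,\max_t\|F_t\|_\infty.
\]
\item[(b)] Suppose instead that the filtration is generated by independent real variables $r_1,\dots,r_K$ with continuous distribution functions. Let $S$ and $F$ be integrable, and allow all hedges with integrable one-period gains. Then $\Wnc=\Wc$.
\end{enumerate}
\end{proposition}

The proof removes the randomization from a mixture. This idea goes back to \cite{DWW}, and was applied to risk averse stopping without hedging in \cite{BK}. We use an extreme point argument in the style of \cite{Lind}.

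\section{Conclusion}\label{sec:concl}

On finite trees, and for convex risk measures that ignore no outcome, the decomposability assumption of \cite{MDL} is exactly the condition under which the writer's uncommitted problem always reduces to her worst committed problem. Under static CVaR, that reduction can understate her risk by a factor approaching the number of periods. Without drift, the factor is at most $1+\ln\frac1{1-\beta}$, and this constant cannot be lowered.

Our upper bounds compare with the most expensive commitment, so they do not control the first term of \eqref{eq:split}. For spectra with $m>0$ and $M<\infty$, we have determined the limits of $R_K$ and $R_K^0$ but not their values at each $K$. The exact price ratio for driftless markets in Corollary \ref{cor:cvar} also remains open.

\appendix

\section{Analytical Solution of the Two-period Example}\label{app:example}

Let the writer short $h$ shares. Under early exercise, her losses are $6-h$ and $h$ with equal probabilities, so her risk is $\max(6-h,h)$. Under waiting, they are $12-h$, $-h$ and $h$ with probabilities $1/8$, $3/8$ and $1/2$. Her risk is then $3-h$ for $h\le0$, $3+h/2$ for $0\le h\le6$, and $h$ for $h\ge6$. Each of the two risks has minimum $3$. Their maximum is smallest at $h=2$, where it equals $4$.

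\section{Proofs for Section \ref{sec:char}}

\subsection{Proof of Theorem \ref{thm:char}: (i) Implies (ii)}

If $Z=Z'$ on a node $v$ of date $k$, then $|Z-Z'|\le c\1_{v^c}$ for some $c$, and hence $\rho_k(Z)=\rho_k(Z')$ on $v$. We may therefore optimize node by node. Restrict all positions to $[-L,L]$, and define $U_K:=0$, $V_K:=F_K$ and
\[
U_k:=\min_{|\xi|\le L}\rho_k(U_{k+1}-\xi\Delta S_{k+1}),\qquad
V_k:=\max\Big\{F_k+U_k,\ \min_{|\xi|\le L}\rho_k(V_{k+1}-\xi\Delta S_{k+1})\Big\}.
\]
Given $H$ and $\tau$, let $X_k$ be the gain up to date $k$ and let
\[
Y_k:=(F_\tau+U_k)\1\{\tau<k\}+V_k\1\{\tau\ge k\}-X_k.
\]
Then $Y_0=V_0$ and $Y_K=F_\tau-X^H(\tau)$.

If $H$ consists of the minimizers above, then $\rho_k(Y_{k+1})\le Y_k$ for all $k$ and all $\tau$. If $\tau$ is the first date at which $V_k=F_k+U_k$, then $\rho_k(Y_{k+1})\ge Y_k$ for all $k$ and all restricted $H$. By monotonicity, the restricted versions of $\Wnc$ and $\Wc$ both equal $V_0$. There are finitely many policies, so these versions decrease to $\Wnc$ and $\Wc$ as $L\to\infty$. \qed

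\subsection{Proof of Theorem \ref{thm:char}: (ii) Implies (i)}

Fix a node $v$ of date $t\in\{1,\dots,K-1\}$. Let $\mathcal G$ be the $\sigma$-field whose atoms are $v$ and the single outcomes outside $v$. Let $\mathcal Y$ be the space of $\mathcal G$-measurable variables.

\medskip\noindent\textbf{Step 1 (Partial conjugates).}
For a random variable $Z$ and a probability $Q$ on $\mathcal G$, define
\[
h_Z(Q):=\inf_{Y\in\mathcal Y}\big\{\rho(Y+Z\1_v)-\E_QY\big\}.
\]
This is concave in $Q$ and lies within $\|Z\|_\infty$ of $h_0$. All the functions $h_Z$ are therefore finite on the same convex set $C$. For a constant $c$, we have $h_{Z+c}(Q)=h_Z(Q)+cQ(v)$.

The map $Y\mapsto\rho(Y+Z\1_v)$ is finite, convex, monotone and translation invariant. Convex duality gives
\begin{equation}\label{eq:rep}
\rho(Y+Z\1_v)=\sup_{Q\in\ri C}\big\{\E_QY+h_Z(Q)\big\},\qquad Y\in\mathcal Y,
\end{equation}
where concavity has allowed us to restrict the supremum to the relative interior $\ri C$.

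Suppose that every $Q\in C$ vanishes on a given atom of $\mathcal G$. By \eqref{eq:rep}, adding a constant on that atom never changes $\rho$. By monotonicity, $\rho$ then ignores the outcomes in the atom, which is excluded. Hence every $Q\in\ri C$ charges all atoms of $\mathcal G$.

\medskip\noindent\textbf{Step 2 (The function $\max(h_Z,h_c)$ is concave on $\ri C$).}
Fix $Z$ and a constant $c$. The function
\[
\bar h(Q):=\inf_{Y\in\mathcal Y}\Big\{\max\big(\rho(Y+Z\1_v),\rho(Y+c\1_v)\big)-\E_QY\Big\}
\]
is concave and is at least $\max(h_Z,h_c)$. We prove the reverse inequality at any $Q\in\ri C$.

Given $\epsilon>0$, choose $Y_1,Y_2\in\mathcal Y$ with zero $Q$-mean such that
\[
\rho(Y_1+Z\1_v)\le h_Z(Q)+\epsilon,\qquad \rho(Y_2+c\1_v)\le h_c(Q)+\epsilon.
\]
Extend $Q$ to a probability that charges every outcome. For a large constant $L$, define
\[
S_k:=L+\E_Q[Y_1-Y_2\mid\F_k],\qquad F_t:=(L+Y_1+c)\1_v,\qquad F_K:=L+Y_1+Z\1_v,
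\]
and $F_k:=0$ at all other dates. Then $S$ is an asset and $F$ is a payoff. On $v$, the price does not move after date $t$. Every gain $X$ thus lies in $\mathcal Y$ and has zero $Q$-mean. In particular $\rho(-X)\ge h_0(Q)$, so Assumption \ref{ass:bmr} holds.

Let $\tau_1\equiv K$, and let $\tau_2$ equal $t$ on $v$ and $K$ elsewhere. Every policy satisfies $F_\tau\le F_{\tau_1}$ or $F_\tau\le F_{\tau_2}$. Against $\tau_1$, the writer can abstain from trading. Against $\tau_2$, she can hold one share and gain $Y_1-Y_2$. Hence
\[
\Wc\le L+\max\big(h_Z(Q),h_c(Q)\big)+\epsilon.
\]
On the other hand, $X^H(\tau_1)=X^H(\tau_2)$ for every $H$, because the positions differ only where the price is frozen. Taking $Y=Y_1-X^H(\tau_1)$ in the definition of $\bar h$ gives $\Wnc\ge L+\bar h(Q)$. The claim follows from (ii) as $\epsilon\to0$.

\medskip\noindent\textbf{Step 3 (The cash equivalent does not depend on $Q$).}
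Concave functions are locally Lipschitz and almost everywhere differentiable on $\ri C$, where derivatives and Lebesgue measure are taken in the affine hull of $C$. Thus
\[
\theta(Q):=\frac{h_Z(Q)-h_0(Q)}{Q(v)}
\]
is locally Lipschitz on $\ri C$.

Let $h_Z$ and $h_0$ be differentiable at $Q^*\in\ri C$, and put $c:=\theta(Q^*)$. Then $h_Z(Q^*)=h_c(Q^*)$. By Step 2, some affine function touches $\max(h_Z,h_c)$ from above at $Q^*$. It touches both $h_Z$ and $h_c$ from above, so their gradients at $Q^*$ agree. Since
\[
h_Z(Q)-h_c(Q)=(\theta(Q)-c)\,Q(v),
\]
we get $\nabla\theta(Q^*)=0$. A locally Lipschitz function whose gradient vanishes almost everywhere on a convex, relatively open set is constant. (If $C$ is a single point, there is nothing to prove.) We denote the constant value of $\theta$ by $\rho_v(Z)$.

\medskip\noindent\textbf{Step 4 (The decomposition).}
Fix any $Q\in\ri C$. The formula for $\theta$ shows that $\rho_v$ is monotone, is translation invariant, and depends only on the restriction of $Z$ to $v$. It is convex because $h_Z(Q)$ is a partial minimum of a function that is jointly convex in $(Y,Z)$. As $h_Z=h_{\rho_v(Z)}$ on $\ri C$, equation \eqref{eq:rep} yields
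\[
\rho(Z)=\rho\big(Z\1_{v^c}+\rho_v(Z)\1_v\big)\qquad\text{for all }Z.
\]
For $1\le k<K$, set $\rho_k(Z):=\sum_v\rho_v(Z)\1_v$, where the sum runs over the nodes of date $k$. Applying the last identity to these nodes in turn gives $\rho(Z)=\rho(\rho_k(Z))$. Let $\rho_0$ be the restriction of $\rho$ to $\F_1$-measurable variables. Then $\rho=\rho_0\circ\dots\circ\rho_{K-1}$. \qed

\section{Proofs for Section \ref{sec:spectral}}

We use the following case of the minimax theorem \cite{Sion}. If a function is affine and continuous in each of two variables, one ranging over a compact convex set and the other over a convex set, then the maximum over the first commutes with the infimum over the second.

\subsection{Proof of Lemma \ref{lem:dual}}

For fixed $\tau$, the variables $X^H(\tau)$ are exactly the gains $\sum_k\xi_k\Delta S_{k+1}$. The infimum of $\E[D(Z-X^H(\tau))]$ over $H$ equals $\E[DZ]$ if $D\in\D_S$, and $-\infty$ otherwise. The minimax theorem, applied with $Z=0$ and $Z=\pm F_\tau$, proves the first claims.

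Every policy is either identically $0$ or everywhere at least $1$. The positions $\hat\xi^0_k$ are used only in the first case, and the other positions only in the second. Thus $\Wnc$ is the larger of $W(0)=F_0$ and
\[
\inf_H\max_q\ \E\sum_{t=1}^Kq_t\big(F_t-X^H(t)\big),
\]
where $q$ ranges over the vectors generated by mixtures. These form the convex hull of a compact set in finite dimension, which is compact. Moreover,
\begin{equation}\label{eq:gain}
\E\sum_tq_tX^H(t)=\sum_{k=0}^{K-1}\E\Big[\Big(\xi_k\sum_{t>k}q_t+\sum_{t=1}^k\hat\xi^t_kq_t\Big)\Delta S_{k+1}\Big].
\end{equation}
This is linear in $H$, and it vanishes identically if and only if \eqref{eq:bal} holds. The minimax theorem gives the result. \qed

\subsection{Proof of Theorem \ref{thm:spectral}: Upper Bounds}

Put $g(p):=\int_0^p\phi$. We use two standard facts about spectral measures \cite[Chapter 4]{FS}. First,
\begin{equation}\label{eq:core}
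\D=\big\{D:\ \E D=1,\ \ \E[D\1_A]\le g(\Prob(A))\text{ for all events }A\big\}.
\end{equation}
Single outcomes and their complements give $m\le D\le M$ for $D\in\D$. Second, $\rho(\E[Z\mid\mathcal H])\le\rho(Z)$ for every $\sigma$-field $\mathcal H$. Consequently, $\D$ is closed under conditional expectations.

\begin{lemma}\label{lem:round}
Let $b_1,\dots,b_K\ge0$ be adapted, with $\sum_tb_t\le b$ for a constant $b$. Then $\E[D\sum_tb_tF_t]\le b\Wc$ for every $D\in\D_S$.
\end{lemma}

\begin{proof}
Let $\tau_u$ be the first $t$ with $b_1+\dots+b_t>u$, or $K$ if there is none. This is a stopping time, and $\sum_tb_tF_t\le\int_0^bF_{\tau_u}\,du$ because $F\ge0$. By Lemma \ref{lem:dual}, $\E[DF_{\tau_u}]\le\Wc$ for each $u$.
\end{proof}

Since $F_0\le\Wc$, it suffices to bound the value of a balanced mixture. Let $D:=\sum_tq_t=\sum_iw_iD_i$. Convexity of $\D$ and the sum of the equations \eqref{eq:bal} show that $D\in\D_S$.

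\medskip\noindent\textbf{Step 1 (General assets).}
We have $q_t\le D$, so Lemma \ref{lem:round} with $b_t=1$ gives $\Wnc\le K\Wc$. If $m>0$ and $M<\infty$, we also have $q_t\le Ma_t\le(M/m)a_tD$. Since $\sum_ta_t=1$, this gives $R_K\le M/m$.

\medskip\noindent\textbf{Step 2 (A reduction for driftless assets).}
Let $S$ be driftless, so that $1\in\D_S$. Replace each $D_i$ by $\E[D_i\mid\F_{\tau_i}]\in\D$. This replaces $q_t$ by $\E[q_t\mid\F_t]$, which changes neither the value nor the first condition in \eqref{eq:bal}. The second condition now holds because $S$ is a martingale. We may therefore assume that $q$ is adapted.

Suppose that adapted nonnegative processes $b'_t,b_t$ and constants $x,b$ satisfy
\begin{equation}\label{eq:cover}
q_t\le b'_t+b_tD,\qquad \sum_tb'_t\le x,\qquad \sum_tb_t\le b.
\end{equation}
Lemma \ref{lem:round}, applied to the densities $1$ and $D$, then bounds the value by $(x+b)\Wc$. We give two such choices when $M<\infty$.

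\medskip\noindent\textbf{Step 3 (A bound for fixed $K$).}
Let $x:=M^{-1/(K-1)}$, $G_t:=q_1+\dots+q_t$, $G_0:=0$ and $e_t:=\max(x,G_t)$. Set
\[
b'_t:=\min(x,G_t)-\min(x,G_{t-1}),\qquad b_t:=1-e_{t-1}/e_t.
\]
Then $q_t=b'_t+b_te_t$ and $\sum_tb'_t\le x$. Whenever $b_t>0$, we have $e_t=G_t\le D$. Since $e_0=x$ and $e_K\le M$, the inequality of arithmetic and geometric means gives
\[
\sum_tb_t\le K-K(x/M)^{1/K}=K-Kx.
\]
Hence \eqref{eq:cover} holds, and $R_K^0\le K-(K-1)M^{-1/(K-1)}$.

\medskip\noindent\textbf{Step 4 (A bound that uses $m$).}
Fix an outcome, and divide $(0,1]$ into consecutive intervals $I_1,\dots,I_K$ of lengths $a_1,\dots,a_K$. On a nonempty $I_t$, let $\sigma(u):=q_t/a_t\in[m,M]$. Define
\[
G(u):=\int_0^u\sigma,\qquad \ell(u):=G(u)+m(1-u),\qquad h(u):=G(u)+M(1-u).
\]
Then $\ell\le\ell(1)=h(1)=D$ and $mh\le M\ell$. Now take $x:=M(1-m)/(M-m)>0$ and
\[
b'_t:=\int_{I_t}\sigma\,\1\{G\le x\}\,du,\qquad b_t:=\int_{I_t\cap\{G>x\}}\frac{\sigma}{\ell}\,du.
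\]
These depend only on $(a_s,q_s)_{s\le t}$, so they are adapted. They satisfy the first two inequalities of \eqref{eq:cover}.

If $G\le x$ everywhere, then $\sum_tb_t=0$. Otherwise, let $u_0$ be the last point at which $G=x$. Almost everywhere on $(u_0,1)$,
\[
-\frac{d}{du}\ln\frac h\ell=\frac{\sigma-m}{\ell}+\frac{M-\sigma}{h}
\ \ge\ \frac{\sigma-m}{\ell}+\frac{m(M-\sigma)}{M\ell}=\frac{M-m}{M}\cdot\frac\sigma\ell.
\]
Integrating gives $\sum_tb_t\le\frac{M}{M-m}\ln\frac{h(u_0)}{\ell(u_0)}$. The ratio in the logarithm is $(x+Ms)/(x+ms)$ with $s=1-u_0\le1-x/M$. It increases with $s$, and equals $M$ at $s=1-x/M$ by the choice of $x$. Therefore
\[
R_K^0\le x+\frac{M\ln M}{M-m}=\frac{M}{M-m}(1-m+\ln M).
\]
This completes the upper bounds. \qed

\subsection{Proof of Theorem \ref{thm:spectral}: Lower Bounds}

\subsubsection{A Family of American Puts}

\textbf{The tree.} Let $v_0:=\Omega$. For $j=1,\dots,K$, the node $v_{j-1}$ has three children $v_j,u_j,o_j$, with conditional probabilities $\epsilon_j,\epsilon_j,1-2\epsilon_j$, where $0<\epsilon_j<1/2$. No other node branches. The outcomes are thus $u_1,o_1,\dots,u_K,o_K$ and $v_K$.

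\medskip\noindent\textbf{The asset and the put.} With a positive interest rate, a put has discounted payoff $F_j=(\kappa_j-S_j)^+$, where $\kappa_j=\kappa\gamma^j$, $\kappa>0$ and $0<\gamma<1$. Choose $c_0,\dots,c_K$ with $0\le c_j<\kappa_j-\kappa_{j+1}$. Choose also $\lambda_j,\mu_j\in[0,1]$ with $\lambda_j+\mu_j>0$. Let $S_0:=\kappa_0-c_0$ and
\[
\Delta S_j:=\delta_j\big(\lambda_j\1_{u_j}-\1_{v_j}+\mu_j\epsilon_j\1_{v_{j-1}}\big),
\]
where $\delta_j>0$ is chosen so that $S_j=\kappa_j-c_j$ on $v_j$. This is possible because $\kappa_j-c_j$ is strictly decreasing and $\mu_j\epsilon_j<1$.

The price is positive. It falls on $v_j$ and rises on $u_j$, so an equivalent martingale measure exists. On $u_j\cup o_j$, the price stays above $\kappa_j$ from date $j$ on. Hence
\[
F_j=c_j\1_{v_j}.
\]

\noindent\textbf{Coordinates.} We describe a variable $D$ of mean one by $x_j:=\E[D\mid v_j]$ and $y_j:=\E[D\mid u_j]$, with $x_0=1$. Any choice of $(x_j,y_j)_{j=1}^K$ defines exactly one such variable. Its value on $o_j$ is
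\begin{equation}\label{eq:oj}
x_{j-1}-\frac{\epsilon_j}{1-2\epsilon_j}\,(x_j+y_j-2x_{j-1}).
\end{equation}
Moreover, $\E[D\Delta S_j]=-\delta_j\Prob(v_j)N_j(D)$, where
\[
N_j(D):=x_j-\lambda_jy_j-\mu_jx_{j-1}.
\]
Thus $D\in\D$ belongs to $\D_S$ exactly when all $N_j(D)$ vanish. This condition does not involve the $c_j$. The asset is driftless when $\lambda_j+\mu_j=1$ for all $j$.

\begin{lemma}\label{lem:comb}
Let $w_1,\dots,w_K>0$ sum to one, and let $D_1,\dots,D_K\in\D$ have coordinates $(x^i_j,y^i_j)$. Suppose that, for every $j$,
\begin{equation}\label{eq:combbal}
N_j(D_i)=0\quad(i<j),\qquad \sum_{i\ge j}w_iN_j(D_i)=0.
\end{equation}
Suppose also that every $D\in\D_S$ has $x_j\le\bar x_j$, where $\bar x_j>0$. For small $c>0$, take $c_j:=c/(\bar x_j\Prob(v_j))$ for $j\ge1$, and any $c_0\in[0,c]$. Then Assumption \ref{ass:bmr} holds and
\[
\Wc\le c,\qquad \Wnc\ge c\Lambda,\qquad\text{where }\ \Lambda:=\sum_{j=1}^K\frac{w_jx_j^j}{\bar x_j}.
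\]
\end{lemma}

\begin{proof}
By \eqref{eq:combbal}, the mixture with policies $\tau_i\equiv i$ is balanced. In particular $\sum_iw_iD_i\in\D_S$, so Assumption \ref{ass:bmr} holds. The value of the mixture is $c\Lambda$. If a policy $\tau$ takes the value $j$ at the outcome $v_K$, then it equals $j$ on all of $v_j$, and $F_\tau=c_j\1_{v_j}$. Both bounds now follow from Lemma \ref{lem:dual}.
\end{proof}

In each construction below $\Lambda>0$, so $\Wc\ge\Wnc/K>0$ and $\Wnc/\Wc\ge\Lambda$.

To check membership in $\D$, we use the following observation. Fix $m''>m$, and let $\epsilon_1$ be so small that $1-g(1-p)\le m''p$ for $p\le2\epsilon_1$. If $D\ge m''$ has mean one and $A$ contains $o_1$, then
\[
\E[D\1_A]\le1-m''\Prob(A^c)\le g(\Prob(A)).
\]
For such $D$, it remains to verify \eqref{eq:core} for the events that do not contain $o_1$. We call these events \emph{rare}. They have probability at most $2\epsilon_1$.

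\subsubsection{Bounded Spectra}\label{app:bounded}

Let $M<\infty$. Fix $m<m''<m'<1<M'<M''<M$, and take all $\epsilon_j$ equal to a small $\epsilon$. If all coordinates of $D$ lie in $[m',M']$, then $m''\le D\le M''$ by \eqref{eq:oj}. Also $M''p\le g(p)$ for $p\le2\epsilon$. Every such $D$ therefore belongs to $\D$.

\medskip\noindent\textbf{Assets with drift.}
Take any positive weights with sum one, and put $s_j:=\sum_{i\ge j}w_i$. Let $\mu_j:=0$, and define $\lambda_j\in(0,1]$ by
\[
\lambda_jM'=m'+(M'-m')\,w_j/s_j.
\]
For $1\le i,j\le K$, let $y^i_j:=M'$ and
\[
x^i_j:=m'\quad(j<i),\qquad x^i_i:=M',\qquad x^i_j:=\lambda_jM'\quad(j>i).
\]
The first condition in \eqref{eq:combbal} is immediate. The second reads $w_jM'+(s_j-w_j)m'=s_j\lambda_jM'$, which is the definition of $\lambda_j$. Every $D\in\D_S$ has $x_j=\lambda_jy_j\le\lambda_jM=:\bar x_j$. As $m'\downarrow m$ and $M'\uparrow M$,
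\[
\Lambda\ \longrightarrow\ \sum_{j=1}^K\frac{w_jM}{m+(M-m)w_j/s_j}.
\]
If $m=0$, the limit is $\sum_js_j$, which tends to $K$ as $w_K\to1$. If $m>0$, equal weights give
\[
\frac1K\sum_{n=1}^K\frac{M}{m+(M-m)/n},
\]
which tends to $M/m$ as $K\to\infty$. This proves the claims about $R_K$ in (b) and (c).

\medskip\noindent\textbf{Driftless assets.}
Let $d_0:=m'$ and $d_j:=(M')^{(j-1)/(K-1)}$ for $j\ge1$. Set
\[
w_j:=\frac{d_j-d_{j-1}}{M'-m'},\qquad \lambda_1:=0,\qquad
\lambda_j:=\frac{d_j-d_{j-1}}{M'-d_{j-1}}=\frac{w_j}{s_j}\quad(j\ge2),\qquad \mu_j:=1-\lambda_j.
\]
Let $y^i_j:=M'$. Let $x^i_j:=m'$ for $1\le j<i$ and $x^i_j:=M'$ for $j\ge i$.

For $i<j$, the three coordinates in $N_j(D_i)$ all equal $M'$, so $N_j(D_i)=0$. For $j=1$, the sum in \eqref{eq:combbal} is $m'+w_1(M'-m')-1=0$. For $j\ge2$, it is $(M'-m')(w_j-s_j\lambda_j)=0$.

Every $D\in\D_S$ has $x_1=1=d_1$ and $x_j\le\lambda_jM+(1-\lambda_j)x_{j-1}$. For $j\ge2$, we also have $d_j=\lambda_jM'+(1-\lambda_j)d_{j-1}$. By induction, $x_j\le(M/M')d_j=:\bar x_j$. Hence, as $m'\downarrow m$ and $M'\uparrow M$,
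\[
\Lambda=\frac{M'}{M}\cdot\frac{M'}{M'-m'}\sum_{j=1}^K\Big(1-\frac{d_{j-1}}{d_j}\Big)
\ \longrightarrow\ \frac{M}{M-m}\Big[1-m+(K-1)\big(1-M^{-1/(K-1)}\big)\Big].
\]
For $m=0$, this is the value of $R_K^0$ in (b). Letting $K\to\infty$ gives the value in (c).

\subsubsection{Unbounded Spectra}

Let $M=\infty$. The function $\psi(p):=g(p)-p$ is concave. As $p\downarrow0$, we have $\psi(p)\to0$ and $\psi(p)/p\to\infty$.

Fix $\eta\in(0,1)$, $m''\in(m,1)$, and weights $0<w_j\le w_K$ with sum one. Let $\lambda_j:=w_j/w_K$ and $\mu_j:=1-\lambda_j$, so that the asset is driftless. Put
\[
A_j:=u_j\quad(j<K),\qquad A_K:=u_K\cup v_K,\qquad \alpha_j:=\Prob(A_j),\qquad e_j:=(1-\eta)\frac{\psi(\alpha_j)}{\alpha_j}.
\]
Choose $\epsilon_1,\dots,\epsilon_K$ in this order, each sufficiently small. We can ensure that the observation on rare events applies, that $\psi$ is positive and increasing on $(0,2\epsilon_1]$, and that
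\begin{equation}\label{eq:scales}
\psi(\alpha_j)\le(1-m'')\Prob(o_j),\qquad
\psi(\alpha_j)\le\eta\,\psi(\alpha_{j-1})\ \ (j\ge2),\qquad
\frac1{\Prob(v_{j-1})}\le\eta\lambda_j(1+e_j).
\end{equation}
Define variables of mean one by
\[
D_i:=1+e_i\Big(\1_{v_i}-\frac{\alpha_i}{\Prob(o_i)}\1_{o_i}\Big)\quad(i<K),\qquad
D_K:=1+\sum_{j=1}^Ke_j\Big(\1_{A_j}-\frac{\alpha_j}{\Prob(o_j)}\1_{o_j}\Big).
\]

\noindent\textbf{Step 1 (Balance).}
For $i<K$, we have $N_i(D_i)=e_i$ and $N_j(D_i)=0$ for $j\ne i$. Also $N_j(D_K)=-\lambda_je_j$ for $j<K$, and $N_K(D_K)=0$ because $\lambda_K=1$. Since $w_j=w_K\lambda_j$, condition \eqref{eq:combbal} holds.

\medskip\noindent\textbf{Step 2 (Membership in $\D$).}
The first inequality in \eqref{eq:scales} gives $D_i\ge m''$ for all $i$. It remains to show that $\E[(D_i-1)\1_A]\le\psi(\Prob(A))$ for every rare $A$.

By concavity, $e_jp\le\psi(p)$ for $p\le\alpha_j$. For $i<K$, apply this with $p=\Prob(A\cap v_i)$ and use the monotonicity of $\psi$. For $i=K$, the same argument with $p=\Prob(A\cap A_K)$ works if $A$ contains none of $u_1,\dots,u_{K-1}$. Otherwise, let $u_l$ be the first of these outcomes in $A$. The second inequality in \eqref{eq:scales} gives
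\[
\E[(D_K-1)\1_A]\le(1-\eta)\sum_{j\ge l}\psi(\alpha_j)\le\psi(\alpha_l)\le\psi(\Prob(A)).
\]

\noindent\textbf{Step 3 (Committed risks).}
Let $D\in\D_S$. By \eqref{eq:core}, $\E[D\mid A_j]\le g(\alpha_j)/\alpha_j\le(1+e_j)/(1-\eta)$. This conditional mean equals $y_j$, also for $j=K$, because $x_K=y_K$. Since $x_{j-1}\le1/\Prob(v_{j-1})$, the last inequality in \eqref{eq:scales} yields
\[
x_j=\lambda_jy_j+\mu_jx_{j-1}\le\lambda_j(1+e_j)\Big(\frac1{1-\eta}+\eta\Big)=:\bar x_j.
\]
As $x^j_j=1+e_j$, we obtain $\Lambda=Kw_K/\big(\frac1{1-\eta}+\eta\big)$. This tends to $K$ as $\eta\to0$ and $w_K\to1$, which proves (a). \qed

\subsection{Proof of Corollary \ref{cor:cvar}}

The formulas for $R_K$ and $R_K^0$ are Theorem \ref{thm:spectral}(b). Write $\bar p:=\max_\tau p(\tau)$ and $R:=\Wnc/\Wc\ge1$. Lemma \ref{lem:dual} gives $0\le B(\tau)\le W(\tau)$. Hence $B^*\le\Wc$ and
\[
\max(\Wc/2,\,B^*)\le\bar p\le(\Wc+B^*)/2.
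\]
Since $\pnc=(R\Wc+B^*)/2$, it follows that
\[
\frac{R+1}{2}\le\frac{\pnc}{\bar p}\le R+\frac12.
\]
This proves the driftless bounds and the upper bound $K+1/2$.

For the matching lower bound, take the example with drift from Appendix \ref{app:bounded}, with $c_0=c/2$. For small $\epsilon$, the density $\1_{o_1}/\Prob(o_1)$ is at most $1/(1-\beta)$, so it lies in $\D$. Its coordinates $x_j,y_j$ vanish for $j\ge1$, and $\mu_j=0$, so it lies in $\D_S$. Therefore $B(\tau)=0$ and $W(\tau)\le c$ for all $\tau\ge1$, while $B(0)=W(0)=c/2$. Thus $\bar p=B^*=c/2$ and $\pnc/\bar p\ge\Lambda+1/2$, where $\Lambda$ can be arbitrarily close to $K$. \qed

\subsection{Proof of Proposition \ref{prop:fine}}

\textbf{Step 1 (An extreme point of a relaxation).}
Recall that $\CVaR_\beta(Z)$ is the maximum of $\E[DZ]$ over $0\le D\le1/(1-\beta)$ with $\E D=1$. Let $\mathcal R$ be the set of bounded families $(a_t,q_t^l)$, for $1\le t\le K$ and $1\le l\le N$, such that $a$ is adapted and
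\[
0\le q_t^l\le\frac{a_t}{1-\beta_l},\qquad \sum_ta_t=1,\qquad \E\sum_tq_t^l=1.
\]
This set is convex and weak$^*$ compact. Put $q_t:=\sum_l\pi_lq_t^l$. For every bounded hedge and every $\tau\ge1$,
\[
\rho\big(F_\tau-X^H(\tau)\big)\le\max_{\mathcal R}\ \E\sum_tq_t\big(F_t-X^H(t)\big).
\]
By the minimax theorem and \eqref{eq:gain}, the infimum of the right side over bounded hedges is the maximum $V$ of $\E\sum_tq_tF_t$ over the elements of $\mathcal R$ that satisfy \eqref{eq:bal}. Such elements exist, because the infimum is at least $W(K)>-\infty$. Taking $\hat\xi^0=0$ gives $\Wnc\le\max(F_0,V)$.

A continuous affine function on a compact convex set attains its maximum at an extreme point. Fix an extreme point that attains $V$, and let
\[
\tau:=\min\{t:a_t>0\},\qquad J_t:=\{\tau=t,\ a_t<1\}\in\F_t,\qquad D:=\sum_tq_t\le M.
\]
Note that $J_K$ is empty. We have $\E[DZ]\le\rho(Z)$ for all integrable $Z$, and $\E[D\Delta S_{k+1}\mid\F_k]=0$ for all $k$. Hence $\E[DF_\tau]\le W(\tau)$ and $F_0\le W(0)$. Outside $\bigcup_tJ_t$, we have $\sum_tq_tF_t=DF_\tau$. It follows that
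\begin{equation}\label{eq:loss}
\Wnc\le\Wc+M\sum_{t=1}^{K-1}\E\big[\1_{J_t}\max_sF_s\big].
\end{equation}

\noindent\textbf{Step 2 (Perturbation).}
Fix $1\le t<K$. Let $h$ be $\F_t$-measurable, with $|h|\le1$ and $h=0$ outside $J_t$. Multiply $a_t$ and all $q_t^l$ by $1+h(1-a_t)$. For $s>t$, multiply $a_s$ and all $q_s^l$ by $1-ha_t$. These factors are nonnegative, and they preserve adaptedness and $\sum_sa_s=1$. They preserve \eqref{eq:bal} for $k\ge t$, because they are then $\F_k$-measurable.

The sum $\sum_sq_s^l$ changes by $h\Xi^l$, where
\[
\Xi^l:=(1-a_t)q_t^l-a_t\sum_{s>t}q_s^l.
\]
All remaining constraints are therefore preserved if $h$ solves the $N+1$ equations
\begin{equation}\label{eq:kernel}
\E[h\Xi^l\mid\F_{t-1}]=0\quad(1\le l\le N),\qquad
\E\Big[h\sum_l\pi_l\Xi^l\,\Delta S_t\Bigm|\F_{t-1}\Big]=0.
\end{equation}
If $h$ is a solution, then so is $-h$. Since $0<a_t<1$ on $J_t$, extremality implies that the only solution is $h=0$.

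\medskip\noindent\textbf{Step 3 (Conclusion).}
In case (a), a node of date $t-1$ has at most $N+1$ children in $J_t$, since otherwise \eqref{eq:kernel} would have a nonzero solution. Thus $\Prob(J_t)\le(N+1)\eta$, and \eqref{eq:loss} gives the claim.

In case (b), the map $z\mapsto\Prob(J_t\cap\{r_t\le z\}\mid\F_{t-1})$ has a continuous version. Using $\F_{t-1}$-measurable thresholds for $r_t$, split $J_t$ into events $J^1,\dots,J^{N+2}$ with equal conditional probabilities given $\F_{t-1}$. Consider $h=\sum_iz_i\1_{J^i}$ with $z$ being $\F_{t-1}$-measurable. Then \eqref{eq:kernel} is a homogeneous linear system of $N+1$ equations in $N+2$ unknowns, with $\F_{t-1}$-measurable coefficients. Gaussian elimination gives a measurable solution of Euclidean norm one, for which $\E h^2=\Prob(J_t)/(N+2)$. Step 2 forces $\Prob(J_t)=0$, and \eqref{eq:loss} gives $\Wnc=\Wc$. \qed

\end{document}
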